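# A Short Proof of the Iterative Decoding Threshold for $d$-Dimensional Product Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give an elementary proof of the threshold theorem of Janakiraman, Emmadi, Narayanan and Ramchandran [1] for $d$-dimensional product codes with $t$-error correcting components that never miscorrect. For fixed $d\ge2$ and $t\ge1$ with $(d,t)\neq(2,1)$, iterative decoding removes all of a uniformly random set of errors with probability tending to one, provided the mean number of errors per component codeword is a constant below $c_{d,t}$. One argument covers both the less-sparse and the very-sparse regime, without the randomness assumptions of [1]. It shows that every stopping set contains either a tall tree or a very small dense set, and bounds the probability of each directly. For $(d,t)=(2,1)$ the conclusion is false, and we prove that the expected number of remaining errors is bounded below the threshold.**

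## I. Introduction

Consider a $d$-dimensional product code of side $P$ whose component codes correct $t$ errors, and let $M$ denote the mean number of errors per component codeword. It was shown in [1] that the FFAST algorithm for sparse Fourier transforms [2] is an iterative decoder for such a code. The main theorem of [1] (Theorem 6, with Theorem 8 as its very-sparse counterpart) states that, for large $P$, all randomly placed errors are decoded when

$$M<c_{d,t}\triangleq\inf_{m>0}\frac{m}{\pi^{d-1}(m)},\qquad \pi(m)\triangleq\sum_{j\ge t}e^{-m}\frac{m^j}{j!}.\tag{1}$$

Following Justesen and Høholdt [3], the derivation assumes that the corrections made in one dimension are spread at random over the others. It then shows that a Poisson parameter tends to zero. A complete proof must justify or avoid this assumption, and it must pass from a vanishing fraction of errors to no errors.

In the very-sparse regime, the theorem is a $d$-partite version of the subcritical half of the core threshold for random graphs and hypergraphs [4], [5]. The short proofs of that result have two parts. First, decoding is followed until few errors remain, using a local branching process approximation [5], [6] or a death process in the configuration model [7]. Second, stopping sets of every size up to a small linear size are excluded by counting. These proofs use the fact that the $d$ checks of a random error are essentially independent. In the less-sparse regime with $d\ge3$, any two of these checks determine the rest. That geometry is studied for $t=1$ in [2], [8], [9].

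The work closest to ours is that of Jiang, Mitzenmacher and Thaler [10] on random hypergraphs. They follow the recursion to depth $O(\log\log P)$, where its doubly exponential decay permits a union bound (see also [11]). To do this they bound the sizes of all neighborhoods, couple a neighborhood to a Poisson tree, amplify the resulting estimate, and treat a repeated vertex by cases. Gao's shorter argument [12] starts from a known theorem on the components left after boundedly many rounds.

In this paper, we keep the depth used in [10] but dispense with all four of these steps. We never approximate the distribution of a neighborhood or of the decoder's state, and we never count large stopping sets. The proof consists of three observations.

1. Every stopping set contains a tree of height $h$ or a dense set of $O(h)$ points. This is deterministic.
2. For $h=O(\log\log P)$, a crude union bound excludes the dense sets.
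3. Density evolution is an upper bound on the probability of a tree, for every $P$ and $h$, with no error term.

Together they prove the theorem in both regimes for all fixed $d\ge2$, $t\ge1$ with $(d,t)\ne(2,1)$. This exception is necessary because of the error floor noted in [1], and Section V treats it separately.

The individual devices have precedents. The first observation is in the spirit of witness tree arguments in load balancing [13], and its proof resembles the bounded chains of dense extensions of Shelah and Spencer [14]. The third uses the variable-splitting argument of McDiarmid [15] and van den Berg and Kesten [16]. Our contribution is to combine them into a direct proof. No result from these papers is assumed.

## II. System Model

The symbol positions, called *points*, are the elements of $[P]^d$, where $[P]=\{1,\dots,P\}$ and $P\ge2$. A *check* is the set of positions of one component codeword. Let $k$ denote its dimension.

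- In the less-sparse regime, the checks are the axis-parallel lines, and $k=1$.
- In the very-sparse regime, the checks are the axis-parallel hyperplanes, and $k=d-1$.

In both regimes a check fixes $d-k$ coordinates and contains $n=P^k$ points, and each point lies on $d$ checks.

The FFAST algorithm needs coprime side lengths. We therefore allow the code to occupy a box $Q=[P_1]\times\dots\times[P_d]$, where $P=\max_i P_i$ and $P_i/P\to1$ for each $i$. The error pattern $E$ is a uniformly random set of $W$ points of $Q$.

The decoder is that of [1]. It visits the checks repeatedly, one dimension at a time. A check with at most $t$ errors is corrected, and any other check is left unchanged. Decoding ends when no further correction is possible.

*Definition 1 (Stopping set):* A stopping set is a nonempty set $S\subseteq[P]^d$ such that every check meeting $S$ contains at least $t+1$ points of $S$.

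If decoding fails, the remaining errors form a stopping set. It is therefore enough to show that $E$ is unlikely to contain one. In Sections III and IV we assume $(d,t)\ne(2,1)$, that is,

$$t(d-1)\ge2.\tag{2}$$

## III. Structure of Stopping Sets

### A. Dense sets

*Definition 2 (Dense set):* For $A\subseteq[P]^d$, let $v(A)$ be the number of axis-parallel hyperplanes meeting $A$. Equivalently, $v(A)$ counts the values taken by each coordinate on $A$, summed over the $d$ coordinates. Put

$$\Delta(A)=v(A)-k|A|.$$

We call $A$ dense if $\Delta(A)<0$.

*Example 3:* A single point has $\Delta=d-k$. For $d=3$ and $k=t=1$, the stopping set $\{1,2\}^3$ has $\Delta=6-8=-2$. It has about $P^6$ copies, each in error with probability about $P^{-8}$, up to constants. Thus $\Delta$ is the exponent of the expected number of copies in error.

*Lemma 4:*

(a) Let $y\notin A$. If some check through $y$ meets $A$, then $\Delta(A\cup\{y\})\le\Delta(A)$. If two checks through $y$ meet $A$, then $\Delta(A\cup\{y\})\le\Delta(A)-1$.

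(b) Every stopping set is dense.

*Proof:* (a) If a check through $y$ meets $A$, then $y$ brings no new value in the $d-k$ coordinates fixed by that check. So $v$ grows by at most $k$. Two different checks through $y$ together fix at least $d-k+1$ coordinates, and then $v$ grows by at most $k-1$.

(b) Let $S$ be a stopping set. If $k=d-1$, every hyperplane meeting $S$ contains at least $t+1$ of its points. Hence $v(S)\le d|S|/(t+1)<(d-1)|S|$ by (2).

Otherwise $k=1$ and $d\ge3$, and we use the slicing induction found for $t=1$ in [8]. An axis-parallel $j$-dimensional flat that meets $S$ contains at least $2^j$ points of $S$. Indeed, for $j\ge1$ it contains a line with two points of $S$, and these lie in disjoint $(j-1)$-dimensional subflats. Taking $j=d-1$ gives $v(S)\le d|S|/2^{d-1}<|S|$. ■

### B. Trees

*Definition 5 (Tree):* Let $x$ be a point on a check $C$. A tree of height $h$ rooted at $(x,C)$ consists of *distinct* points arranged in $h$ generations, each point having an *entry check*. The first generation is $x$, with entry check $C$. Every point before the last generation has $t$ children on each of its $d-1$ non-entry checks, and that check is the entry check of those children.

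*Lemma 6:* For every $h\ge1$, every stopping set $S$ contains a tree of height $h$ or a dense set of at most $2dh+1$ points.

*Proof:* Suppose that $S$ contains no tree of height $h$. We show that any nonempty, non-dense $A\subseteq S$ can be enlarged by at most $2h$ points of $S$ so that $\Delta$ drops by at least one. Starting from a single point, which has $\Delta\le d-1$, at most $d$ enlargements then give the required dense set.

By Lemma 4(b), $A$ is not a stopping set. So some check $C$ contains between $1$ and $t$ points of $A$, and hence also a point $x\in S\setminus A$. Try to grow a tree of height $h$ in $S$, rooted at $(x,C)$. Place one point at a time, beginning with $x$, and complete the $t$ children on one check before moving to the next. Call a check *used* if it contains a point of $A$ or a previously placed point. Each point enters through a used check. Halt as soon as the point being placed lies on a second used check.

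Until we halt, new children are always available. To see this, suppose we are about to give a point $u$ its children on a check $C'$. This check was unused when $u$ was placed, and any point placed on it since then would have caused a halt. So $u$ is the only point of $C'$ that is in $A$ or already placed. As $S$ is a stopping set, it has $t$ further points on $C'$.

The tree cannot be completed, so we halt at some point $y$. Its second used check contains a point $z$ that is in $A$ or was placed earlier. Add to $A$ the point $y$ and its ancestors, and also $z$ and its ancestors if $z\notin A$. These are at most $2h$ points. Add them in their order of placement. Each then lies on a check meeting the current set, namely its entry check, and the last point $y$ lies on two. By Lemma 4(a), $\Delta$ drops by at least one. ■

## IV. Probability Bounds and the Threshold

Fix $\mu>0$. Let $B$ contain each point of $[P]^d$ independently with probability

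$$p=1-e^{-\mu/n}\le\mu/P^k.$$

We bound the two alternatives of Lemma 6 for $B$, and then return to $E$.

### A. Counting dense sets

*Lemma 7:* The probability that $B$ contains a dense set of at most $L$ points is at most $P^{-1}\sum_{s=1}^{L}(\mu s^d)^s$.

*Proof:* List the $s$ points of a dense set $A$. For each of the $ds$ coordinates in the list, record either that its value is new in that coordinate, or which earlier point it repeats. There are at most $s^{ds}$ such records. The number of new values is $v(A)\le ks-1$, so they can be chosen in at most $P^{ks-1}$ ways. Each resulting set lies in $B$ with probability at most $\mu^sP^{-ks}$. Sum over $s$. ■

### B. Density evolution as an upper bound

Define

$$m(1)=\mu,\qquad m(j+1)=\mu\,\pi^{d-1}(m(j)).\tag{3}$$

*Lemma 8:* For every $P$ and $h$, the probability that $B$ contains a tree of height $h$ is at most $dP^{d-k}m(h)$.

*Proof:* There are $dP^d$ roots $(x,C)$, so it suffices to prove the bound $m(h)/n$ for a fixed root.

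Form the computation tree $U$ with $h$ generations. Its root has label $x$ and entry check $C$. A node with label $u$, before the last generation, has one child for each non-entry check $C'$ through $u$ and each $y\in C'\setminus\{u\}$. This child has label $y$ and entry check $C'$. Labels may repeat in $U$. However, each tree of Definition 5 rooted at $(x,C)$ corresponds to a set of nodes with distinct labels. Call these sets *witnesses*. Mark a node when its label is in $B$. We must bound the probability that some witness is fully marked.

At present, all nodes with the same label share one coin of bias $p$. Choose a label $y$ and give its nodes independent coins of bias $p$ instead. This cannot lower the probability. Indeed, condition on the marks of all other nodes. If these already complete a witness, nothing changes. Otherwise, since a witness has at most one node labelled $y$, the event occurs exactly when at least one of a certain $r$ nodes labelled $y$ is marked. For $r=0$ both probabilities are zero. For $r\ge1$ the probability changes from $p$ to $1-(1-p)^r\ge p$. Repeating this for every label, we may assume that all marks are independent.

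Call a node *good* if it is marked and either lies in the last generation or has at least $t$ good children on each non-entry check. A fully marked witness makes the root good. Let $q_j$ be the probability that a node in the $j$th generation from the bottom is good. By independence,

$$q_1=p,\qquad q_{j+1}=p\,\Pr\{\mathrm{Bin}(n-1,q_j)\ge t\}^{d-1}.$$

We claim that $q_j\le1-e^{-m(j)/n}$, which holds for $j=1$. If it holds for $j$, a Bernoulli variable of mean $q_j$ is stochastically dominated by a Poisson variable of mean $m(j)/n$. So $\mathrm{Bin}(n-1,q_j)$ is dominated by a Poisson variable of mean $m(j)$. With $\theta=\pi^{d-1}(m(j))\in[0,1]$, concavity gives

$$q_{j+1}\le\theta\,(1-e^{-\mu/n})\le1-e^{-\theta\mu/n}=1-e^{-m(j+1)/n}.$$

This proves the claim, and hence $q_h\le m(h)/n$. ■

### C. The threshold

*Theorem 9:* Fix $d\ge2$ and $t\ge1$ with $(d,t)\ne(2,1)$, and fix $0<M<c_{d,t}$. Let the number of uniformly random errors be $W\le MP^{d-1}$ in the less-sparse regime, or $W\le MP$ in the very-sparse regime. As $P\to\infty$, the decoder of Section II corrects all the errors with probability at least $1-P^{-1+o(1)}$.

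*Proof:* Choose $\mu$ with $M<\mu<c_{d,t}$. By (1) and (3),

$$m(j+1)\le(\mu/c_{d,t})\,m(j),$$

so there is a constant $j_0$ with $\mu m(j_0)\le1/2$. Also $\pi(m)\le\min\{1,m^t\}$, so (2) gives $\pi^{d-1}(m)\le m^2$. Therefore $\mu m(j+1)\le(\mu m(j))^2$, and

$$\mu m(j_0+i)\le2^{-2^i}\qquad(i\ge0).$$

Take $h=j_0+\lceil\log_2(d\log_2P)\rceil$, so that $\mu m(h)\le P^{-d}$. Put $L=2dh+1=O(\log\log P)$. By Lemmas 6, 7 and 8,

$$\Pr\{B\text{ contains a stopping set}\}\le\frac{d}{\mu P^k}+\frac1P\sum_{s=1}^L(\mu s^d)^s\le P^{-1+o(1)},\tag{4}$$

since the sum is $e^{O(L\log L)}=P^{o(1)}$.

Finally, $|B\cap Q|$ is binomial with mean $(\mu-o(1))P^{d-k}$, while $W\le MP^{d-k}$. By Chebyshev's inequality, $|B\cap Q|\ge W$ with probability at least $1/2$ for large $P$. Given this event, a uniformly chosen $W$-subset of $B\cap Q$ has the distribution of $E$. So the probability that $E$ contains a stopping set is at most twice the bound (4). ■

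## V. The Case $d=2$, $t=1$

Here the two regimes coincide, and $c_{2,1}=\inf_{m>0}m/(1-e^{-m})=1$. The standard cycle counts below show that Theorem 9 cannot include this case. They also show that the fraction of undecoded errors, which the recursion in [1] tracks, still vanishes below the threshold.

*Theorem 10:* Let $d=2$, $t=1$ and $W=\lfloor MP\rfloor$, with $0<M<1$ fixed. As $P\to\infty$, the expected number of undecoded errors is $O(1)$, but the failure probability stays bounded away from zero.

*Proof:* View the errors as edges of a bipartite graph on the rows and columns, and fix $\mu\in(M,1)$. For large $P$, any $s$ given edges are all present with probability at most $(W/|Q|)^s\le(\mu/P)^s$.

The undecoded edges form a graph of minimum degree at least two. Each is therefore the first edge of a non-backtracking walk that ends at its first repeated vertex. Such a walk of length $s$ has $s$ distinct edges and $s$ distinct vertices, so there are at most $2sP^s$ possible walks. The expected number of undecoded errors is thus at most $\sum_s2s\mu^s<\infty$.

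Let $R$ count the 4-cycles, each of which is a stopping set. Then $\mathbb E R\to M^4/4$. A union of two 4-cycles has one of finitely many shapes, each with at least as many edges as vertices, so $\mathbb ER^2=O(1)$. Hence $\Pr\{R>0\}\ge(\mathbb ER)^2/\mathbb ER^2$ is bounded away from zero. ■
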